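\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\ba}{{\boldsymbol{a}}}
\newcommand{\bb}{{\boldsymbol{b}}}
\newcommand{\be}{{\boldsymbol{e}}}
\newcommand{\bH}{{\boldsymbol{H}}}
\newcommand{\bI}{{\boldsymbol{I}}}
\newcommand{\bP}{{\boldsymbol{P}}}
\newcommand{\bQ}{{\boldsymbol{Q}}}
\newcommand{\bY}{{\boldsymbol{Y}}}
\newcommand{\bZ}{{\boldsymbol{Z}}}
\newcommand{\bzero}{{\boldsymbol{0}}}
\newcommand{\bmu}{{\boldsymbol{\mu}}}
\newcommand{\besp}{{\boldsymbol{\varepsilon}}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\RSS}{\mathrm{RSS}}

\title{A Short Proof of Fiducial Selection Consistency for High Dimensional Sparse Additive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized fiducial inference attaches a probability to every candidate model in a high dimensional sparse additive regression. The main theorem of Gao, Lai, Lee and Li says that this probability concentrates on the true model. This paper gives a short and elementary proof. The noise in the comparison between a candidate and the true model is bounded by one chi-square variable, whose degrees of freedom are controlled by the number of components that the candidate misclassifies. A single union bound then shows that every misclassified component multiplies the fiducial probability by a factor $o(1/p)$ at most, where $p$ is the number of covariates, and the binomial theorem finishes the proof. Underfitted and overfitted models are handled by the same calculation. The theorem is obtained in full, for a wider range of penalties and without any limit on the number of models that survive screening.
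\end{abstract}

\section{Introduction}

An additive model lets each covariate act on the response through its own unknown function \citep[e.g.,][]{Stone85,Huang10}. For responses $Y_i$ and covariates $(X_{i1},\ldots,X_{ip})$ it takes the form
\begin{equation}
\label{eq:model}
Y_i=\mu+\sum_{j=1}^p f_j(X_{ij})+\varepsilon_i,\quad i=1,\ldots,n.
\end{equation}
When $p$ is large, one supposes that the set $M_0=\{j:f_j\neq0\}$ is small, and asks how firmly the data identify it.

\citet{Gao17} answer this question with generalized fiducial inference \citep{Hannig16}, extending the work of \citet{Lai15} on linear models. They derive a fiducial probability $r(M)$ for each candidate model $M$. Their Theorem~1 states that $r(M)/r(M_0)$ tends to zero uniformly over the wrong candidates, and that $r(M_0)$ tends to one over a sufficiently small screened class. Their argument follows the analysis by \citet{Luo13} of the extended BIC of \citet{Chen08}. It treats models that contain $M_0$ separately from those that do not, and it applies an asymptotic expansion of the chi-square tail to three different families of random variables. We know of no other proof of this theorem.

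A division of the candidates into classes is also customary for related criteria. \citet{Lian11} studies a BIC for additive models with $|M_0|$ bounded, using one argument for underfitted models and another for overfitted ones. Concentration of Bayesian model probabilities is proved by \citet{Narisetty14} for linear models and by \citet{Shang14} for additive models. \citet{Rossell18} obtains rates for posterior probabilities and normalized $L_0$ criteria by integrating chi-square and $F$ tails, again over two classes of models. More recently \citet{Zhang26} analyze a general criterion that covers group selection, and distinguish three classes.

Closest in method to the present paper is the literature on support recovery with known model size. There \citet{Wainwright09} groups the candidates by their overlap with the truth, and \citet{Rad11} derives a Chernoff bound from the fact that the projections for two similar models differ by a matrix of low rank. We borrow both ideas. We also use the standard device of comparing $M$ and $M_0$ inside $M\cup M_0$ \citep[e.g.,][]{Lian11}, and we measure the signal per omitted component, as do \citet{Shen12} and \citet{Guo20}. The observation that a posterior gains a power of $p$ at each step of a path towards the true model appears in \citet{Yang16}.

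The aim of this paper is to prove the theorem of \citet{Gao17} with one estimate that applies to all candidates. The key is to charge all of the noise in $\RSS_M-\RSS_{M_0}$, the difference of the residual sums of squares, to the single projection that lies between $M\cap M_0$ and $M\cup M_0$. The proof then needs one union bound in place of three. It has no division into cases, no tail expansion, no eigenvalue calculation and no use of Stirling's formula, and both assertions of the theorem come from the same inequality.

Section~\ref{sec:spline} fixes the spline model. Section~\ref{sec:method} recalls the fiducial probabilities and introduces the quantities used to compare them. The theorem is stated and discussed in Section~\ref{sec:theory}, Section~\ref{sec:conclude} concludes, and the appendix contains the complete proof.

\section{Spline Modeling of the Components}
\label{sec:spline}

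We work in the setting of \citet{Gao17}. Each $f_j$ is expanded in $h_n=K+l$ B-spline basis functions, where $K\geq1$ is the number of knots and $l\geq2$ is the degree. In particular $h_n\geq3$.

A model is a set $M\subseteq\{1,\ldots,p\}$. We write $m=|M|$ and $m_0=|M_0|\geq1$. Let $\bZ_M$ be the $n\times h_nm$ matrix of the basis functions of the components in $M$, evaluated at the observed covariates. Let $V_M$ be its column space, with $V_\emptyset=\{\bzero\}$, and let $\bH_M$ be the orthogonal projection onto $V_M$. We do not require $\bZ_M$ to have full rank.

The standing assumptions in Sections~2 and~3.3 of \citet{Gao17} are that the spline expansion is exact, the intercept is zero and the errors are normal. Thus (\ref{eq:model}) becomes
\begin{equation}
\label{eq:linear}
\bY=\bmu+\besp,\qquad \bmu\in V_{M_0},\qquad \besp\sim N(\bzero,\sigma^2\bI),
\end{equation}
where $\sigma>0$ is fixed and $\besp$ is independent of the covariates. Define
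\[
\RSS_M=\|\bY-\bH_M\bY\|^2
\qquad\text{and}\qquad
\Delta(M)=\|\bmu-\bH_M\bmu\|^2 .
\]

\section{Methodology}
\label{sec:method}

\subsection{Generalized Fiducial Model Probabilities}

Given a penalty parameter $q\in(0,1)$, \citet[Section~3.3]{Gao17} assign to a model with $h_nm$ spline coefficients a weight which, once the powers of $2$ are cancelled, reads
\begin{equation}
\label{eq:R}
R(M)=\frac12\,\pi^{-(n-h_nm)/2}\;\Gamma\!\left(\frac{n-h_nm}{2}\right)\RSS_M^{-(n-h_nm-1)/2}\,q^{h_nm}.
\end{equation}
The generalized fiducial probability $r(M)$ over a class of candidates is $R(M)$ divided by the total weight of the class. The ratio $r(M)/r(M_0)=R(M)/R(M_0)$ therefore does not depend on the class.

\subsection{A Recipe for Comparing Models}

Let
\[
d(M)=|M\setminus M_0|+|M_0\setminus M|
\]
be the number of components that $M$ misclassifies, and put
\[
\bP_M=\bH_{M\cup M_0}-\bH_{M\cap M_0},\qquad
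\lambda=h_n\log(1/q),\qquad
\rho=\bigl(2q^{3/8}\bigr)^{h_n}=2^{h_n}e^{-3\lambda/8}.
\]
Here $\lambda$ is the penalty that $\log R(M)$ pays for one component. A spurious component costs $\lambda$ in penalty. An omitted component saves $\lambda$ in penalty, but under the identifiability condition below it costs at least $2\lambda$ in fit. Either mistake thus has a net cost of at least $\lambda$, which is why the two kinds need not be separated. The appendix shows that the noise, measured by $\|\bP_M\besp\|^2$, gives back at most three fifths of this amount.

\section{Theoretical Properties}
\label{sec:theory}

We keep the numbering of the conditions in \citet{Gao17}. Their (A1)--(A4) concern the smoothness of the $f_j$, the knots, the norms of the nonzero $f_j$ and the density of the covariates. None of these is needed once (\ref{eq:linear}) is assumed. The remaining conditions are the following.

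\medskip
(A5) The candidate class is $\cM=\{M:m\leq km_0\}$ for a constant $k>1$.

\medskip
(A6) The true model is identifiable in the sense that
\[
\min\left\{\frac{\Delta(M)}{h_nm_0\log p}:\ M\in\cM,\ M_0\not\subseteq M\right\}\rightarrow\infty .
\]
For random covariates, divergence in probability is enough.\footnote{\citet{Gao17} print the definition of $\Delta(M)$ without the square, but use the square in their proof. The unsquared condition implies the one above because $h_nm_0\log p\rightarrow\infty$, so both readings are covered. The minimum is over the models that miss part of $M_0$, as in Case~1 of their proof and in \citet{Lai15}.}

\medskip
(A7) A screening procedure, which may depend on the data, returns a class $\cM^*\subseteq\cM$ such that $P(M_0\in\cM^*)\rightarrow1$ and $\log|\cM_j^*|=o(h_nj\log n)$, where $\cM_j^*$ consists of the members of $\cM^*$ of size $j$.

\begin{thm}
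\label{thm:1}
Assume {\rm(A5)} and {\rm(A6)}. Let $n,p\rightarrow\infty$ with $h_nm_0\log p=o(n)$, and let $\gamma=-\log q/\log p$ satisfy $1\leq\gamma\leq C$ for a constant $C$. Then, with probability tending to one,
\begin{equation}
\label{eq:geometric}
\frac{r(M)}{r(M_0)}\leq\rho^{\,d(M)}\quad\text{for all }M\in\cM .
\end{equation}
Consequently
\begin{equation}
\label{eq:max}
\max_{M\in\cM,\,M\neq M_0}\frac{r(M)}{r(M_0)}
\ \leq\sum_{M\in\cM,\,M\neq M_0}\frac{r(M)}{r(M_0)}\ \xrightarrow{P}\ 0,
\end{equation}
and
\begin{equation}
\label{eq:one}
r(M_0)\xrightarrow{P}1
\end{equation}
over any class $\cM^*\subseteq\cM$, possibly data dependent, with $P(M_0\in\cM^*)\rightarrow1$.
\end{thm}

This contains Theorem~1 of \citet{Gao17}. That result asserts the convergence of the maximum in (\ref{eq:max}) under (A1)--(A6), and (\ref{eq:one}) under (A1)--(A7). It assumes the same growth condition, together with $\log(h_nm_0)/\log p\rightarrow\delta$ and $1+\delta<\gamma<C$. Since $\delta\geq0$, every such $\gamma$ is allowed above. The second half of (A7) is not needed, so one may take $\cM^*=\cM$. Theorem~\ref{thm:1} also covers the choice $q=0.2/p$ made in their numerical work, which eventually leaves the range $\gamma>1+\delta$ whenever $\delta>0$.

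Two further extensions can be read off from the proof. First, the assumptions on $\gamma$, on growth and on identifiability enter only through (\ref{eq:rates}) and (\ref{eq:margin}) below. Hence (A6) can be replaced by the weaker requirement (\ref{eq:margin}). Likewise, if $h_n\rightarrow\infty$, as it does under their (A2), then any fixed $\gamma>0$ is allowed, because $\rho\leq p^{-\gamma h_n/4}\leq p^{-2}$ for large $n$.

Second, the spline expansion need not be exact. Suppose that $\bY=\bmu+\be+\besp$ with an approximation error satisfying $\|\be\|^2=o_p(\lambda)$. Lemma~\ref{lem:rss} is deterministic and holds with $\besp+\be$ in place of $\besp$. By the triangle inequality, this substitution multiplies the bound in Lemma~\ref{lem:noise} by $1+o_p(1)$, uniformly in $M$, and preserves $\RSS_{M_0}/n\xrightarrow{P}\sigma^2$. The quantity $x$ in (\ref{eq:x}) changes only by $o_p(d\lambda)$, and the conclusions are unaffected.

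\section{Conclusion}
\label{sec:conclude}

The fiducial probability of an additive model decays geometrically in the number of components that it misclassifies. This one inequality gives both parts of the consistency theorem of \citet{Gao17}, and it follows from a projection identity and the chi-square moment generating function. It also shows that, within the class $\cM$, screening is a computational convenience and is not required for consistency.

\appendix

\section{Technical Details}

The proof of Theorem~\ref{thm:1} rests on two lemmas, one deterministic and one probabilistic. We abbreviate $h_n$ to $h$.

\subsection{Lemmas}

\begin{lemma}
\label{lem:rss}
For every model $M$, the matrix $\bP_M$ is an orthogonal projection of rank at most $h\,d(M)$, and
\[
\RSS_M-\RSS_{M_0}\ \geq\ \tfrac16\Delta(M)-\tfrac65\|\bP_M\besp\|^2 .
\]
\end{lemma}

\begin{proof}
For models $A\subseteq B$, the matrix $\bH_B-\bH_A$ is the orthogonal projection onto $V_B\cap V_A^\perp$, a space of dimension at most $h|B\setminus A|$. This gives the first claim. It also shows that $\bQ=\bH_{M\cup M_0}-\bH_M$ and $\bQ_0=\bH_{M\cup M_0}-\bH_{M_0}$ project onto subspaces of the range of $\bP_M$, so $\|\bQ\besp\|$ and $\|\bQ_0\besp\|$ are at most $\|\bP_M\besp\|$. Since $\bmu\in V_{M_0}$, we have $\bQ_0\bmu=\bzero$ and $\|\bQ\bmu\|^2=\Delta(M)$. Therefore
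\begin{align*}
\RSS_M-\RSS_{M_0}=\bY^\top(\bQ-\bQ_0)\bY
&=\|\bQ\bmu+\bQ\besp\|^2-\|\bQ_0\besp\|^2\\
&\geq\tfrac16\Delta(M)-\tfrac15\|\bQ\besp\|^2-\|\bQ_0\besp\|^2,
\end{align*}
because $\|\ba+\bb\|^2-\frac16\|\ba\|^2+\frac15\|\bb\|^2=\frac1{30}\|5\ba+6\bb\|^2\geq0$ for all vectors $\ba,\bb$.
\end{proof}

Exactly $\binom pd$ models have $d(M)=d$. Summing over all subsets of $\{1,\ldots,p\}$ other than $M_0$ thus gives
\begin{equation}
\label{eq:eta}
\eta:=\sum_{M\neq M_0}\rho^{\,d(M)}=(1+\rho)^p-1\leq e^{p\rho}-1 .
\end{equation}

\begin{lemma}
\label{lem:noise}
With probability at least $1-\eta$, we have $\|\bP_M\besp\|^2\leq\sigma^2\lambda\,d(M)$ for all $M\neq M_0$.
\end{lemma}

\begin{proof}
Given the covariates, $W=\|\bP_M\besp\|^2/\sigma^2$ is chi-square with $\nu\leq h\,d(M)$ degrees of freedom, so $Ee^{3W/8}=(1-3/4)^{-\nu/2}=2^\nu$. By Markov's inequality,
\[
P\{W>\lambda\,d(M)\}\leq2^{h\,d(M)}e^{-3\lambda\,d(M)/8}=\rho^{\,d(M)} .
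\]
Now sum over $M\neq M_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:1}}

Since $q\leq1/p$ and $h\geq3$, we have $\rho\leq8p^{-9/8}$ for large $p$. Also $\lambda\leq Ch\log p$. Hence
\begin{equation}
\label{eq:rates}
\eta\rightarrow0,\qquad h=o(\lambda),\qquad m_0\lambda=o(n).
\end{equation}
By (A6), with probability tending to one,
\begin{equation}
\label{eq:margin}
\Delta(M)\geq24\,\sigma^2\lambda\,|M_0\setminus M|\quad\text{for all }M\in\cM,
\end{equation}
because the right side is at most $24C\sigma^2hm_0\log p$ and vanishes when $M_0\subseteq M$. Further, $\RSS_{M_0}=\|\besp\|^2-\|\bH_{M_0}\besp\|^2$, and the last term has mean at most $\sigma^2hm_0=o(n)$. The law of large numbers therefore provides constants $\tau_n\rightarrow0$ such that $|\RSS_{M_0}/n-\sigma^2|\leq\tau_n$ with probability tending to one.

We work on the event where this bound, (\ref{eq:margin}) and the conclusion of Lemma~\ref{lem:noise} all hold. Its probability tends to one. Every $o(\cdot)$ and $O(\cdot)$ below is uniform over this event and over $M\in\cM$.

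Take $M\in\cM$ with $M\neq M_0$, and write $d=d(M)$ and $u=|M_0\setminus M|$. Then $m-m_0=d-2u$ and $0\leq u\leq d\leq(k+1)m_0$. The two lemmas and (\ref{eq:margin}) give
\begin{equation}
\label{eq:x}
\RSS_M\geq\RSS_{M_0}+\sigma^2x,\qquad\text{where }x=\bigl(4u-\tfrac65d\bigr)\lambda .
\end{equation}
By (\ref{eq:rates}), $|x|\leq3d\lambda=o(n)$ and $hm=o(n)$.

As in \citet{Gao17}, formula (\ref{eq:R}) can be rearranged as $r(M)/r(M_0)=\exp(-T_1-T_2)$. With $\psi=(\log\Gamma)'$, the two terms are
\begin{align*}
T_1&=\frac{n-hm-1}{2}\,\log\frac{\RSS_M}{\RSS_{M_0}},\\
T_2&=(m-m_0)\lambda+\int_{(n-hm)/2}^{(n-hm_0)/2}\bigl\{\psi(t)-\log(\pi\RSS_{M_0})\bigr\}\,\mathrm{d}t .
\end{align*}
Since $\RSS_{M_0}=n\sigma^2\{1+o(1)\}$ and $x=o(n)$, inequality (\ref{eq:x}) yields
\[
T_1\geq\frac{n-hm-1}{2}\,\log\left(1+\frac{\sigma^2x}{\RSS_{M_0}}\right)
=\frac x2\{1+o(1)\}=\bigl(2u-\tfrac35d\bigr)\lambda+o(d\lambda).
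\]
The convexity of $\log\Gamma$ and the relation $\Gamma(t+1)=t\Gamma(t)$ give $\log(t-1)\leq\psi(t)\leq\log t$ for $t>1$. So the integrand in $T_2$ equals $-\log(2\pi\sigma^2)+o(1)$, on an interval of length at most $hd/2$, and
\[
T_2=(d-2u)\lambda+O(hd)=(d-2u)\lambda+o(d\lambda).
\]
When we add, $u$ cancels:
\[
T_1+T_2\geq\bigl\{\tfrac25+o(1)\bigr\}\,d\lambda\geq\tfrac38\,d\lambda\quad\text{for large }n .
\]
Hence $r(M)/r(M_0)\leq e^{-3d\lambda/8}\leq\rho^{\,d}$, which is (\ref{eq:geometric}).

On the same event, (\ref{eq:eta}) shows that the sum in (\ref{eq:max}) is at most $\eta\rightarrow0$. If in addition $M_0\in\cM^*$, then over the class $\cM^*\subseteq\cM$ we have
\[
r(M_0)=\Biggl\{1+\sum_{M\in\cM^*,\,M\neq M_0}\frac{R(M)}{R(M_0)}\Biggr\}^{-1}\geq\frac1{1+\eta}\rightarrow1 .
\]
This proves (\ref{eq:max}) and (\ref{eq:one}). \qed

\end{document}
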